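# Sharp bin-size thresholds for exactness and error bounds of the density constraints in VLSI placement

Claude

*Autonomous unpublished manuscript*

**Abstract** Analytical placement of VLSI circuits replaces the non-overlap condition on the cells by one density constraint per bin. We determine how small the bins must be for this replacement to be faithful, when the cells are axis-parallel rectangles and every bin is to be filled exactly. Let every cell side be at least $L$ bins long. The density constraints exclude overlap on every chip if and only if $L>2$. The $\ell_1$ density residual bounds the overlapped and uncovered area, with a constant independent of the chip and of the number of cells, if and only if $L>\sqrt5$. The constant is obtained by compactness and is not explicit. For $L>2$ and cell sizes on a manufacturing grid, we deduce a rounding guarantee and an exact penalty theorem.

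**Keywords** VLSI placement · Density constraints · Error bound · Exact penalty · Tiling

## 1 Introduction

A placement of a very large scale integrated (VLSI) circuit assigns positions on a chip to rectangular cells. It is *legal* if the cells have disjoint interiors. This condition is disjunctive, so analytical placers such as NTUplace3 [1] divide the chip into bins and control only the cell area in each bin. Peng, Chen and Zhu [8] designed a proximal alternating direction method of multipliers (ADMM) for the resulting model

$$\min\ W(x,y)\quad\text{s.t.}\quad D_b(x,y):=\sum_v P_{b,v}(x)\,Q_{b,v}(y)=M_b\quad\text{for every bin } b. \tag{1.1}$$

Here $W$ is the half-perimeter wirelength. We take $P_{b,v}$ and $Q_{b,v}$ to be the horizontal and vertical overlap lengths of cell $v$ with bin $b$, and $M_b$ to be the area of the bin.

The method of [8] drives the residual $D_b-M_b$ to zero, and a separate legalization stage then removes overlaps. This raises a question about the model itself:

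> *How fine must the bins be for the equations in (1.1) to imply legality, and for a small residual to imply a small overlap?*

It is not evident that any finite resolution suffices, since an overlap and a gap in the same bin cancel. We show that each part of the question has a sharp threshold, and that the two thresholds differ. Cell sides longer than $2$ bins make the constraints exact. Sides of at least $L>\sqrt5$ bins give an error bound that is uniform in the size of the instance. At $L=\sqrt5$, the overlap can occupy more than 11% of a large chip while no bin is overfull and every bin away from the boundary is exactly full.

The closest earlier work concerns the Poisson energy used in ePlace [7] and PeF [6]. Zhu and Ai [11] proved that this energy, computed from the *continuous* density, detects overlap. They also bounded it below linearly in the overlap area under a low-frequency dominance assumption. Their setting allows general shapes and unequal cell and chip areas. Our results are for rectangles, but they use only the finitely many bin values and need no spectral assumption. Recent placers still measure overlap through such bin values, see Wang et al. [10]. We know of no earlier theorem deducing legality from them.

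The question also resembles the recovery of shapes from pixel averages, see Fatemi et al. [4]. There the pixels are used to reconstruct a binary image. Here the image is constant, and the issue is whether a sum of indicator functions can imitate it. The two-bin combination in Lemma 3.3 is a tensor form of a familiar device for locating a jump from box samples, see Vetterli et al. [9] and Dragotti et al. [3]. The scheme of proving an estimate by contradiction and compactness, used in Sect. 4, is standard.

Section 2 states the main results. Section 3 analyzes families of cells that fill every bin exactly, and Sect. 4 derives the error bounds. Section 5 gives the extremal examples and the consequences for algorithms. Section 6 contains some remarks.

## 2 The main results

After scaling the two axes, the bins are the unit squares $B_{ij}=[i,i+1]\times[j,j+1]$. We make the following assumptions.

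**A.** The chip is $\Omega=[0,N_1]\times[0,N_2]$ with integers $N_1,N_2$. A placement is a finite family of closed axis-parallel rectangles (cells) contained in $\Omega$, and $M_b=1$ for all bins of $\Omega$.

**B.** Every cell has width and height at least $L$.

Let $f(z)$ be the number of cells containing the point $z$, so that $D_{ij}=\int_{B_{ij}}f$. Define

$$E=\sum_{B_{ij}\subset\Omega}|D_{ij}-1|,\qquad V=\int_\Omega|f-1|.$$

Thus $E$ is the residual of (1.1), and $V$ is the overlap area $\int(f-1)_+$ plus the uncovered area. A placement is *feasible* if $E=0$. Clearly $E\le V$.

Let $C(L,\Omega)\in[1,\infty]$ be the least constant such that $V\le C(L,\Omega)E$ for all placements satisfying A and B, with the value $\infty$ if no finite constant works. The number and sizes of the cells are arbitrary, and their total area need not equal $|\Omega|$.

**Theorem 2.1** *Suppose A and B hold. If $L>2$, then every feasible placement is legal, and $C(L,\Omega)<\infty$ for every chip. If $L\le2$, there is a feasible placement on the $6\times6$ chip whose cells have no legal placement at all.*

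**Theorem 2.2** *Suppose A and B hold. Then $\sup_\Omega C(L,\Omega)<\infty$ if and only if $L>\sqrt5$. If $L\le\sqrt5$, the $N\times N$ chip has a placement with all $D_{ij}\le1$, with $E\le12N$, and with overlap area at least*

$$\frac{14-6\sqrt5}{5}\,N^2-O(N).$$

## 3 Preliminaries

A *family* is a locally finite collection of cells in the plane, where cells may now be unbounded. It is *balanced* if $D_{ij}=1$ for all $(i,j)\in\mathbb Z^2$. We *complete* a nonempty placement by adding the half-planes $x\le0$ and $x\ge N_1$ and the two half-strips above and below $\Omega$. This preserves B and gives $f=1$ almost everywhere outside $\Omega$.

Throughout this section the family is balanced and all sides exceed $2$. Column $i$ is $[i,i+1]\times\mathbb R$, and row $j$ is $\mathbb R\times[j,j+1]$. Write a cell as $u=I_u\times J_u$. Let $Z(I)$ be the set of integers in the interior of an interval $I$. The sets $Z(I_u)$ and $Z(J_u)$ each consist of at least two consecutive integers. The elements of $Z(J_u)$ are the *levels* of $u$, and $u$ *holds* the points of $Z(I_u)\times Z(J_u)$.

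A cell meets the interior of a bin if and only if it holds a vertex of that bin. Each point held by a cell is a vertex of a bin covered by that cell. Since the family is balanced, *no point is held by two cells*.

We call $w$ a *right neighbour* of $u$ at level $j$, and $u$ a *left neighbour* of $w$, if $j$ is a level of both and

$$\min Z(I_w)-\max Z(I_u)\in\{1,2\}.$$

Such a cell $w$ holds $(\max Z(I_u)+2,j)$, so it is unique for given $u$ and $j$. The pair is *flush* if the right end of $I_u$ equals the left end of $I_w$. Upper and lower neighbours are defined by exchanging the axes. We freely use integer translations and the symmetries of the grid.

**Lemma 3.1** *Let $u$ have right end $r\in(0,1]$, and let $j,j+1$ be levels of $u$. Then one of the following holds.*

*(i) Every right neighbour of $u$ at level $j$ or $j+1$ is flush with $u$.*

*(ii) The right neighbours at these two levels are distinct cells $w,w'$. Their left ends satisfy $0\le l<r<l'$, we have $r<1$, and their heights $q,q'$ in row $j$ lie in $(0,1)$. If $l'\le1$, then $q+q'=1$. If $l'>1$, then*

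$$r+q(1-l)=1,\qquad q+q'(2-l')=1. \tag{3.1}$$

*Proof* The cells other than $u$ that meet the interior of $B_{0j}$ or $B_{1j}$ are exactly the right neighbours at levels $j$ and $j+1$. There are at most two of them, and their left ends lie in $[0,2)$. The equations of the two bins are

$$r+\sum q\,(1-l)_+=1,\qquad \sum q\,\min\{1,2-l\}=1, \tag{3.2}$$

with the sums taken over these neighbours. There is at least one neighbour. If there is only one, (3.2) gives $q=1$ and $l=r$.

Suppose there are two, with $l\le l'$. If $l'\le1$, then (3.2) gives $q+q'=1$ and $r=ql+q'l'$. So either both are flush or $l<r<l'$.

If $l'>1$, then $w'$ spans column $2$. If also $l\ge1$, then $w$ spans column $2$ as well. Bin $B_{2j}$ then gives $q+q'\le1$, which contradicts the second equation in (3.2). Hence $l<1$ and (3.1) holds, so $q<1$ and $l<r<1$. Finally $q'<1$, because $w$ meets the interior of $B_{2j}$. □

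**Lemma 3.2** *Suppose a cell is not flush with one of its right neighbours. Then that cell belongs to a sequence of cells $c_n$, $n\in\mathbb Z$, with the following properties. The levels of $c_n$ are exactly $n$ and $n+1$. In row $n$, the cells $c_{n-1}$ and $c_{n+1}$ are neighbours of $c_n$ as in Lemma 3.1(ii) or its mirror image.*

*Proof* Let $u,w$ be non-flush neighbours at level $j$. The cell $w$ has one of the levels $j\pm1$. If $u$ had the same one, then $w$ would be its only neighbour at two consecutive levels, and Lemma 3.1 would make the pair flush. Hence $j$ is an extreme level of $u$, say the lowest.

Lemma 3.1 now gives a second non-flush neighbour $w'$ at level $j+1$. By the same argument $j+1$ is an extreme level of $u$. So $u$ has exactly the levels $j,j+1$.

The mirror argument applies to $w$ and to $w'$. They have exactly the levels $j-1,j$ and $j+1,j+2$, and each has a further non-flush neighbour. Repeating this in both directions gives the sequence. □

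**Lemma 3.3** *If all pairs of neighbours, horizontal and vertical, are flush, then the family tiles the plane.*

*Proof* Since the family is balanced, it suffices to exclude overlaps. Suppose the interiors of $u$ and $w$ meet. The two cells hold no common point, so we may assume $\max Z(I_u)=0$ and $\min Z(I_w)=1$. They have no common level, since otherwise they would be non-flush neighbours.

We may therefore assume that $u$ has upper right corner $(r,t)$ and $w$ has lower left corner $(l,s)$, where $0\le l<r\le1$ and $0\le s<t\le1$. Put

$$\varphi_r(I)=|I\cap[0,1]|-(1-r)\,|I\cap[1,2]|.$$

Summing over all cells $z$ gives

$$\sum_z\varphi_r(I_z)\varphi_t(J_z)=D_{00}-(1-r)D_{10}-(1-t)D_{01}+(1-r)(1-t)D_{11}=rt. \tag{3.3}$$

The term of $u$ is $rt$, and the term of $w$ is $(r-l)(t-s)>0$.

Any other cell $z$ with a nonzero term holds a point of $\{0,1,2\}^2$. If it holds a point $(i,0)$ of this set, it is a right neighbour of $u$. Then $I_z$ starts at $r$, and $\varphi_r(I_z)=0$. Likewise $\varphi_t(J_z)=0$ if $z$ holds a point $(0,i)$. In the remaining case $z$ holds $(2,2)$, which is held by $w$. Thus all other terms vanish, contradicting (3.3). □

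Lemmas 3.2 and 3.3 show that an overlap forces an infinite chain of cells. To decide when such a chain can exist, we need a cyclic inequality. Put

$$\delta=\sqrt5-2,\qquad \tau=\frac{3-\sqrt5}{2},\qquad h(x)=\frac{x}{1-x}.$$

Then $(1-\tau)^2=\tau$, $\ \tau h(\tau)=\delta$ and $\delta(2-\tau)=\tau$.

**Lemma 3.4** *Let $\varepsilon_k\in(0,1)$ for $k\in\mathbb Z/4\mathbb Z$, and put $o_k=\varepsilon_{k+1}h(\varepsilon_k)$. Suppose that*

$$\varepsilon_{k+2}\ge\delta(1-\varepsilon_{k+1})+o_k\quad\text{for all }k. \tag{3.4}$$

*Then $o_k\le\delta$ for all $k$.*

*Proof* The right side of (3.4) is a strict convex combination of $\delta$ and $h(\varepsilon_k)$, and $h(\varepsilon_k)>\varepsilon_k$. Applying this when $\varepsilon_{k+2}$ is the smallest of the four numbers shows that all of them exceed $\delta$.

Next, $\varepsilon_k$ and $\varepsilon_{k+2}$ cannot both exceed $\tau$. Suppose they do, and let $y$ be the smaller of the other two numbers. Since $h(y)>\delta$, (3.4) gives $y>\delta+\tau(h(y)-\delta)$. But $h$ is convex and $h'(\tau)=1/\tau$, so

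$$\delta+\tau(h(y)-\delta)\ \ge\ \delta(1-\tau)+\tau h(\tau)+y-\tau\ =\ y,$$

a contradiction.

Now suppose $o_k>\delta$, and put $y=\varepsilon_{k+1}$. By (3.4), $\varepsilon_{k+2}>\delta(2-y)$. If $y\le\tau$, then $\varepsilon_{k+2}>\tau$ and $h(\varepsilon_k)>\delta/\tau=h(\tau)$. So both $\varepsilon_k$ and $\varepsilon_{k+2}$ exceed $\tau$, which was just excluded. Hence $y>\tau$. This means $y>(1-y)^2$, and therefore

$$o_{k+1}=\varepsilon_{k+2}\,h(y)>\delta\,\frac{y(2-y)}{1-y}>\delta.$$

Repeating the argument shows that all four numbers exceed $\tau$, again a contradiction. □

**Lemma 3.5** *If all sides are at least $\sqrt5$, then $q+q'\le\sqrt5-1$ in Lemma 3.1(ii).*

*Proof* We may assume $l'>1$. By Lemma 3.2, after a translation and a reflection, the cells $w,u,w'$ have levels $\{-1,0\},\{0,1\},\{1,2\}$. Moreover $w'$ has a second left neighbour $u'$, with levels $\{2,3\}$ and right end $r'>l'$. Let $p$ and $p'$ be the heights of $u$ and $u'$ in row $1$. Applying (3.1) to $w'$ after the reflection $x\mapsto2-x$ gives

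$$(2-l')+p'(r'-1)=1,\qquad p'+pr=1. \tag{3.5}$$

The four cells form a pinwheel around the point $(1,1)$. Assign to them, in cyclic order, the following pairs.

| $k$ | cell | $a_k$ | $b_k$ |
|---|---|---|---|
| 1 | $w$ | $1-l$ | $q$ |
| 2 | $u$ | $p$ | $r$ |
| 3 | $u'$ | $r'-1$ | $p'$ |
| 4 | $w'$ | $q'$ | $2-l'$ |

Then $a_k\in(0,1]$ and $b_k\in(0,1)$. Equations (3.1) and (3.5) become

$$b_{k+1}+a_kb_k=1,\qquad k\in\mathbb Z/4\mathbb Z. \tag{3.6}$$

In bin $B_{20}$, the cell $w'$ has area $a_4$. The cell $w$ starts at $1-a_1$ and has width at least $2+\delta$, so its area there is at least $b_1\min\{1,1+\delta-a_1\}$. The same reasoning in $B_{0,-1}$, $B_{-1,1}$ and $B_{12}$ covers $k=1,2,3$, and we obtain

$$a_k+b_{k+1}\min\{1,\,1+\delta-a_{k+1}\}\le1\quad\text{for all }k.$$

By (3.6), $a_k+b_{k+1}>1$, so the minimum equals its second argument.

Put $\varepsilon_k=1-b_k$. From (3.6) we get $a_{k+1}b_{k+1}=\varepsilon_{k+2}$ and

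$$a_k+b_{k+1}-1=\varepsilon_{k+1}h(\varepsilon_k)=o_k.$$

The preceding inequalities are therefore exactly (3.4). By Lemma 3.4, $q+q'-1=b_1+a_4-1=o_4\le\delta$. □

**Theorem 3.1** *A balanced family with all sides greater than $2$ tiles the plane in each of the following cases:*

*(a) the family is finite;*

*(b) all sides are at least $L$, where $L>\sqrt5$.*

*Proof* Suppose it does not. By Lemmas 3.3 and 3.2, after possibly exchanging the axes, there is an infinite sequence of distinct cells $c_n$. This contradicts (a).

In case (b), add the heights of $c_1,c_3,\dots,c_{2m-1}$. The rows $1,3,\dots,2m-1$ contribute $m$ in total. By Lemma 3.5, each of the rows $2,4,\dots,2m-2$ contributes at most $\sqrt5-1$. The rows $0$ and $2m$ contribute at most $1$ each. Hence

$$mL\le m+(m-1)(\sqrt5-1)+2\quad\text{for all }m,$$

which forces $L\le\sqrt5$. □

## 4 Error bound analysis

Theorem 3.1 is qualitative. The next lemma supplies a linear estimate near any tiling, including tilings with sides on grid lines or with four cells meeting at a point.

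**Lemma 4.1** *Let $L>2$. Let $\mathcal F_n$ be families with all sides at least $L$, with covering functions $f_n$, and suppose that*

$$\eta_n:=\sum_{|i|,|j|\le n}|D_{ij}(\mathcal F_n)-1|\to0.$$

*Then a subsequence converges to a balanced family $\mathcal F$ with all sides at least $L$. If $\mathcal F$ is a tiling, then along this subsequence*

$$\int_B|f_n-1|=O(\eta_n)\quad\text{for every bin }B.$$

*Proof* A cell meeting $[-m,m]^2$ covers a bin inside $[-m-2,m+2]^2$. For large $n$ no such bin is covered twice, so the number of these cells is bounded. By a diagonal argument we may label the cells so that two properties hold along a subsequence. The endpoints of each labelled cell converge in $[-\infty,\infty]$, and each bounded set is eventually met only by cells from a fixed finite list. The limit $\mathcal F$ is balanced and has all sides at least $L$.

Suppose $\mathcal F$ is a tiling. Below, $n$ is large and the implied constants may depend on $\mathcal F$ and $B$. A *contact* is the common boundary of two cells of $\mathcal F$, provided it has positive length. It is *long* if its length exceeds $2$, and *short* otherwise. The *mismatch* $\mu$ of a vertical contact is the right end of the left cell minus the left end of the right cell, both measured in $\mathcal F_n$. Horizontal contacts are treated symmetrically. We first show that every mismatch is $O(\eta_n)$.

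*Step 1: long contacts.* Consider a long contact on the line $x=\xi$. Its relative interior contains a segment $\{\xi\}\times[j,j+1]$ with $j\in\mathbb Z$. Let $K$ be the union of the one or two bins of row $j$ that meet the line. Then $K$ lies in the interior of the union of the two cells, so only these two cells of $\mathcal F_n$ meet $K$. Hence $\mu=\int_K(f_n-1)=O(\eta_n)$.

*Step 2: short contacts.* Let $e_0=\{\xi\}\times[y_0,y_1]$ be short. Both of its cells are taller than $e_0$. So one of them ends at $y_1$ and the other continues above $y_1$, with the roles exchanged at $y_0$. The cell that ends at $y_1$ is succeeded by a cell with a corner at $(\xi,y_1)$. The horizontal contact between these two starts at a common corner, so it is long.

Continuing upwards and downwards gives consecutive contacts $e_i=\{\xi\}\times[y_i,y_{i+1}]$ with mismatches $\mu_i$. In each direction we stop at the first long contact, if there is one. If $e_i$ and $e_{i+1}$ are both short, their common cell has vertical extent $[y_i,y_{i+2}]$, so $y_{i+2}-y_i\ge L$.

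Put $\gamma=(L-2)/2$. Only indices $|i|\le2/\gamma+3$ will be used. Let $z_i$ be the top, in $\mathcal F_n$, of the cell that ends at $y_i$. At the far end of a long contact simply put $z_i=y_i$. Then $z_i\to y_i$, and

$$z_{i+2}-z_i\ge2+\gamma\quad\text{whenever } e_i \text{ and } e_{i+1} \text{ are short}. \tag{4.1}$$

Let row $j$ meet a short $e_i$, and define $K$ as in Step 1. The set $K$ lies in the interior of the union of the cells along the line. By Step 1, moving their bottoms by $O(\eta_n)$ puts each of them directly on the cell below. Integrating $f_n-1$ over $K$ then gives

$$\sum_k\mu_k\,\bigl|[z_k,z_{k+1}]\cap[j,j+1]\bigr|=O(\eta_n). \tag{4.2}$$

Call $e_i$ *settled* if it is long or if $[z_i,z_{i+1}]$ contains a unit grid interval. By Step 1 or (4.2), a settled contact has $\mu_i=O(\eta_n)$. Suppose $e_0$ is not settled. There are two cases.

First, suppose $[z_0,z_1]$ lies in one interval $[j,j+1]$. Then $e_{-1}$ and $e_1$ are settled by (4.1), and only $\mu_{-1},\mu_0,\mu_1$ occur in (4.2) for row $j$. Since $z_1-z_0$ is bounded away from zero, $\mu_0=O(\eta_n)$.

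Otherwise, after a translation and a reflection, $-1<z_0<0<z_1<1$ and $z_1\ge(z_1-z_0)/2$. Put $\theta_i=z_{i+1}-i$, so that $\theta_{-1},\theta_0\in(0,1)$. As long as $e_1,\dots,e_i$ are unsettled, (4.1) gives inductively

$$\theta_{i-2}+\gamma\le\theta_i<1.$$

Hence there is a first settled contact $e_k$ with $1\le k\le2/\gamma+1$, and $\theta_i\ge\min\{\gamma,\theta_0\}$ for $0\le i<k$. For these $i$, equation (4.2) in row $i$ reads

$$\theta_i\mu_i+(1-\theta_i)\mu_{i+1}=O(\eta_n).$$

Backward induction from $\mu_k=O(\eta_n)$ yields $\mu_0=O(\eta_n)$.

*Step 3: overlaps.* Consider two cells of $\mathcal F_n$ meeting $B$. If their limits are disjoint, they are disjoint. If their limits have a contact, their overlap inside $B$ has area at most $|\mu|=O(\eta_n)$.

It remains to treat limits that share a single point. Four cells of $\mathcal F$ then have a corner at this point, and the four contacts between them are long. Let $K$ be the union of the bins containing the point. Only these four cells of $\mathcal F_n$ meet $K$, and $K$ contains the overlap in question.

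Move their sides by $O(\eta_n)$ so that all four mismatches vanish. Let $(r,t)$ be the inner corner of the lower left cell and $(l,s)$ that of the upper right cell. Expanding the four indicator functions shows that on $K$, almost everywhere,

$$f_n-1=(\mathbf 1_{x>r}-\mathbf 1_{x>l})(\mathbf 1_{y>t}-\mathbf 1_{y>s}).$$

This function does not change sign. Undoing the moves, we obtain

$$\int_K|f_n-1|\le\Bigl|\int_K(f_n-1)\Bigr|+O(\eta_n)=O(\eta_n).$$

Summing over the finitely many pairs gives $\int_B(f_n-1)_+=O(\eta_n)$. The lemma follows from the identity $|f_n-1|=2(f_n-1)_+-(f_n-1)$. □

**Theorem 4.1** *For every $L>\sqrt5$ there is an integer $k=k(L)$ such that every family with all sides at least $L$ satisfies*

$$\int_{B_{00}}|f-1|\le k\sum_{|i|,|j|\le k}|D_{ij}-1|. \tag{4.3}$$

*Consequently $C(L,\Omega)\le k(2k+1)^2$ for every chip.*

*Proof* Suppose that for each $n$ some family $\mathcal F_n$ violates (4.3) with $k=n$. Then

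$$n\eta_n<\int_{B_{00}}|f_n-1|\le2+\eta_n,$$

so $\eta_n\to0$. The limit given by Lemma 4.1 is a tiling by Theorem 3.1(b). Hence the integral is $O(\eta_n)$ along a subsequence, a contradiction.

For the last assertion, complete the placement and sum the translates of (4.3) over the bins of $\Omega$. The empty placement has $V=E$. □

**Theorem 4.2** *If $L>2$, then $C(L,\Omega)<\infty$ for every chip. In particular, every feasible placement is legal.*

*Proof* Otherwise there are placements on $\Omega$ with $nE_n<V_n\le2|\Omega|+E_n$, so $E_n\to0$. Their completions have a bounded number of cells and satisfy $\eta_n\le E_n$. The limit in Lemma 4.1 is therefore finite, and it is a tiling by Theorem 3.1(a). Summing the estimate of Lemma 4.1 over the bins of $\Omega$ gives $V_n=O(E_n)$ along a subsequence, a contradiction. □

## 5 Extremal examples and practical consequences

### 5.1 Extremal examples

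The following two examples complete the proofs of Theorems 2.1 and 2.2.

**Example 5.1** ($L=2$) On $\Omega=[0,6]^2$, put a $2\times2$ cell in each corner, and add the four cells

$$[2,4]\times[0,\tfrac52],\quad [2,4]\times[\tfrac72,6],\quad [0,\tfrac52]\times[2,4],\quad [\tfrac72,6]\times[2,4].$$

Each of the four central bins receives area $\frac12$ from each of two cells. Every other bin is covered exactly once. So the placement is feasible.

A legal placement of these cells would tile $\Omega$. A generic horizontal line through a cell of width $\frac52$ would then express $6$ as a sum of terms $2$ and $\frac52$, with at least one term $\frac52$. No such sum exists.

**Example 5.2** ($L=\sqrt5$) Let $a=(\sqrt5-1)/2$, so that $a+a^2=1$. The square $S=[-a,1+a]^2$ has side $\sqrt5$. Translate it by the lattice

$$\Lambda=\{(i,j)\in\mathbb Z^2: i-2j\equiv0\pmod5\},$$

which is the perfect Lee code of Golomb and Welch [5]. Define the *class* of $(i,j)$, and of $B_{ij}$, to be $i-2j \bmod 5$.

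The square $S$ puts area $1$ into $B_{00}$, which has class $0$. It puts area $a$ into each of the four edge-adjacent bins, whose classes are $1,2,3,4$. It puts area $a^2$ into each of the four diagonal bins, whose classes are again $1,2,3,4$. Hence the family $S+\Lambda$ is balanced.

The points held by $S$ have classes $0,1,3,4$. So the open square of side $2(1-a)=3-\sqrt5$ around each point of class $2$ is uncovered. Its area is $14-6\sqrt5$.

Keep the translates contained in $[0,N]^2$. Then $D_{ij}\le1$ everywhere, with equality outside the three outermost layers of bins, so $E\le12N$. The uncovered area is at least $(14-6\sqrt5)N^2/5-O(N)$. The overlap area equals the uncovered area minus $E$. Thus $C(\sqrt5,[0,N]^2)$ grows at least linearly in $N$.

This growth also occurs for cells that admit a legal placement with no whitespace. Tile the chip by squares of side $\sqrt5$, enlarging those in the last row and column. Move all but $O(N)$ of the squares to the positions above. The remaining cells change $E$ and $V$ by only $O(N)$.

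### 5.2 Rounding and exact penalty

Fix a chip and a list of movable cells with total area $|\Omega|$ and all sides at least $L>2$. Suppose that $N_1$, $N_2$ and all cell sides are integer multiples of a pitch $\sigma\in(0,1]$. Write $C=C(L,\Omega)$. By Theorem 4.1, $C$ is bounded in terms of $L$ alone when $L>\sqrt5$.

**Theorem 5.1** *Under these assumptions the following hold.*

*(a) If $E<\sigma^2/(2C)$, then rounding the lower left corners to the nearest points of $\sigma\mathbb Z^2$ gives a legal placement. No coordinate moves by more than $CE/2$.*

*(b) Suppose a legal placement exists, and let $W$ be $\kappa$-Lipschitz in the maximum norm. If $\rho>2\kappa C\max\{N_1,N_2\}/\sigma^2$, then the global minimizers of $W+\rho E$ are exactly the legal placements of least wirelength.*

*Proof* (a) We have $V\le CE<\sigma^2/2$. Let $v$ be a cell with left end $l$. Its height exceeds $2$, so some generic horizontal line through $v$ has

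$$\epsilon:=\int_0^{N_1}|f-1|\,dx\le V/2<\sigma/4.$$

On this line no cell interval contains another, since that would give $\epsilon>2$.

Let $s\in\sigma\mathbb Z$ be the total width of the cells on the line that start before $l$. Then $s-l$ equals $\int_0^l(f-1)\,dx$ plus the total length of these cells beyond $l$. That length lies between $0$ and $\int_{I_v}(f-1)\,dx$. Hence $|s-l|\le\epsilon$. The same argument applies vertically, so rounding moves each coordinate by at most $V/2$. It also keeps every cell in $\Omega$.

If two rounded cells overlapped, they would share a square of side $\sigma$. The original cells would then share a square of side $\sigma-V>\sigma/2$. This is impossible, because their overlap has area at most $\int(f-1)_+=V/2<\sigma^2/4$.

(b) This is the usual passage from an error bound to an exact penalty, see Clarke [2]. Put $N=\max\{N_1,N_2\}$. Every placement is within distance $2CNE/\sigma^2$ of a legal one. This follows from (a) if $E<\sigma^2/(2C)$, and otherwise from the fact that any two placements are within distance $N$. So if $E>0$, some legal placement has a strictly smaller value of $W+\rho E$. Finally, the placements with $E=0$ are exactly the legal ones, by Theorem 4.2. □

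In particular, consider any sequence of such placements whose residual tends to zero, which is what the proximal ADMM of [8] is designed to produce. From some iteration on, coordinatewise rounding legalizes every iterate. For $L>\sqrt5$, the residual tolerance that guarantees this depends only on $L$ and $\sigma$.

## 6 Concluding remarks

With full bins and rectangular cells, the density constraints in (1.1) are an exact reformulation of non-overlap precisely when $L>2$. They have a size-independent error bound precisely when $L>\sqrt5$. For $2<L\le\sqrt5$, exactness relies on the finiteness of the chip: the infinite chains of Lemma 3.2 exist in the plane but do not fit on any chip.

The positive results require bins smaller than the cells, and any filler cells must also satisfy B. They therefore concern fine grids, as in floorplanning and macro placement, and do not cover the coarse grids often used for standard cells. With whitespace and no overfull bin, $E$ equals the whitespace area, so for $L>\sqrt5$ the overlap is at most a constant multiple of the whitespace.

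Three questions remain open here: an explicit value of $k(L)$, the true growth of $C(L,\Omega)$ with the chip for $2<L\le\sqrt5$, and the corresponding thresholds for three-dimensional placement.
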